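# The Exact Threshold for Totally Asynchronous Primal-Dual Convex Optimization in Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when sparse constrained convex programs can be solved in blocks if all primal and dual computations and communications are asynchronous and delays are unbounded. The programs have a separable $\beta$-strongly convex objective, dual regularization $\delta\ge0$, and normalized linear constraints, with at most $p$ constraints per variable and $d$ variables per constraint. We consider every method with continuous local rules and compact states whose guarantee holds from arbitrary initial states and messages. If $\beta\delta>(p-2)(d-2)$, an explicit algorithm converges with no asynchrony penalty, at the best possible linear rate. If $\beta\delta<(p-2)(d-2)$, no method has a better worst-case guarantee than outputting the center of the box constraint. The lower bounds follow from a converse to the asynchronous convergence theorem. We also obtain a sharp threshold for nonlinear constraints and diagonally dominant Hessians.

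## I. Introduction

Block-based methods assign each variable of a large optimization problem to one processor. They are called totally asynchronous if they converge without any bound on delays [4], [5]. For unconstrained problems, diagonal dominance gives this property to gradient, momentum, and min-sum methods [5], [7], [8].

Functional constraints are harder. A primal-dual method can be asynchronous in (i) primal computations, (ii) primal communications, (iii) dual computations, and (iv) dual communications. An example in [3] shows that (iv) can prevent the Uzawa iteration from converging. Hendrickson and Hale [1], [2] therefore make primal agents agree on the dual variable. Their error bounds contain a term that does not decay, which they call the *asynchrony penalty*. Other approaches bound the delays [10], choose step sizes using information about the delays [11], or solve a penalized consensus problem [9].

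This leaves open whether some other algorithm can permit all four behaviors and have no penalty. The counterexamples in [1], [3] do not settle the question, and neither do the classical necessary conditions in [5], [6], because they concern particular iterations.

The question needs a class of algorithms. Given a coordinated start or unbounded round numbers, agents can wait for one another and simulate a synchronous method [12]. We study the setting of asynchronous fixed point theory instead. Update rules are continuous and time-invariant, states are compact, and the guarantee holds whatever states and messages are present initially. Each agent's rule is also determined by nearby problem data, and not by the size of the network. Within these limits, any auxiliary variables, message contents, modular counters, and handshakes are allowed.

The first contribution of this paper is a lower bound for all such methods. When $\beta\delta<(p-2)(d-2)$, their worst-case penalty is at least that of a constant output. In particular, for $p,d\ge3$, no amount of primal strong convexity makes the unregularized problem solvable.

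The second contribution is an algorithm that attains this threshold. It sends one scalar per link, never waits, and lets primal agents disagree about every dual variable. Its rate is optimal and independent of the problem size. It converges in a range where neither the primal nor the dual reduced Hessian is diagonally dominant.

Several ingredients come from earlier work. The algorithm has the edge-based form of the primal-dual method of multipliers [13]. Choosing parameters to cancel a returning message is known for quadratic problems on trees [14] and in Gaussian belief propagation. Here that choice is shown to give a contraction for nonsmooth problems on arbitrary graphs. Nested boxes are known to be necessary for asynchronous iterations on finite domains [15], and initial channel contents are used in lower bounds for self-stabilizing protocols [16], [17]. Covering arguments go back to [18]. Ruozzi and Tatikonda [19] use nonconvex covers to explain failures of message passing, whereas all of our covers are convex. Stabilization in time independent of the network size is known to imply locality [20]. We assume no such independence.

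Section II states the problem. Section III gives the asynchronous model, the counterexample theorem, and the algorithm. Section IV proves convergence, the converse theorem, and the thresholds. Section V works through an example, and Section VI concludes.

## II. Background and Problem Statement

**Problem 1.** Given $h:X\to\mathbb R$ and $g:X\to\mathbb R^m$, with $X=[-1,1]^n$, minimize $h(x)$ subject to $g(x)\le0$ and $x\in X$. ◊

The following assumption is always in force.

**Assumption 1.** The functions $h,g_1,\dots,g_m$ are continuous and convex, and $g(\bar x)<0$ for some $\bar x\in X$. △

For $\delta\ge0$, the regularized Lagrangian is
$$L_\delta(x,\mu)=h(x)+\mu^Tg(x)-\tfrac\delta2\|\mu\|_2^2 .$$
Fix $\beta>0$. We study two classes of problems. The first allows nonsmooth objectives.

**Assumption 2 (Sparse class).** We have $h(x)=\sum_ih_i(x_i)$ with each $h_i$ being $\beta$-strongly convex, and $g(x)=Ax-b$. The matrix $A$ has at most $p$ nonzero entries per column and at most $d$ per row. One of the following cases is fixed:

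(a) $p\ge3$, $d\ge2$, and $A_{ci}\in\{-1,0,1\}$;

(b) $p,d\ge4$ and $A_{ci}\in[-1,1]$. △

The second is the diagonally dominant setting of [1], with bounds $\kappa_p,\kappa_d>0$ on the constraint Jacobian.

**Assumption 3 (Smooth class).** We have $\delta>0$, and $h$ and $g$ are twice continuously differentiable. On $X$, $\sum_c|\partial_ig_c|\le\kappa_p$ for every $i$, and $\sum_i|\partial_ig_c|\le\kappa_d$ for every $c$. On $X\times[0,2\kappa_d/\delta]^m$, the Hessian $H=\nabla_x^2L_\delta$ satisfies $H_{ii}\ge\beta+\sum_{j\ne i}|H_{ij}|$ for every $i$. △

In either class, $L_\delta$ has a saddle point $(\hat x,\hat\mu)$ on $X\times\mathbb R^m_+$, and $\hat x$ is unique. For $\delta=0$, $\hat x$ solves Problem 1.

**Problem 2.** Compute $\hat x$ when all four behaviors (i)–(iv) are asynchronous. ◊

## III. Asynchronous Primal-Dual Algorithm

We first bound the dual solution independently of the problem size.

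**Lemma 1.** Let $\delta>0$. Then $\hat\mu_c\in M:=[0,2\kappa/\delta]$ for all $c$, where $\kappa=d$ under Assumption 2 and $\kappa=\kappa_d$ under Assumption 3.

*Proof:* We have $\hat\mu_c=\max\{g_c(\hat x),0\}/\delta$ and $g_c(\hat x)\le g_c(\bar x)+\kappa\|\hat x-\bar x\|_\infty<2\kappa$. ∎

### A. Overview of Approach

There is one primal agent $i$ for each $x_i$ and one dual agent $c$ for each $\mu_c$. We write $u,v,w$ for agents of either kind. Two agents are neighbors if the partial (sub)gradient of $L_\delta$ in one agent's variable depends on the other's variable. Agent $v$ numbers its set of neighbors $\mathcal N_v$ in an arbitrary order.

An agent's *local data* are its kind, its neighbors' kinds, and its own partial (sub)gradient, as a function of its variable and those of its numbered neighbors. Its *$r$-neighborhood* is the subnetwork induced by the agents within distance $r$, with their local data and numberings.

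**Definition 1.** A *block method* for a class of problems consists of an integer $r\ge0$, a compact metric space $Y$ of messages, and a rule for each agent $v$ of each problem in the class. A rule consists of a nonempty compact metric state space $S_v$ and continuous maps
$$F_v:S_v\times Y^{\mathcal N_v}\to S_v,\qquad G_{vu}:S_v\to Y\quad(u\in\mathcal N_v),\qquad \varphi_v:S_v\to\mathbb R .$$
These give the next state, the outgoing messages, and the output. Agents with isomorphic $r$-neighborhoods have the same rule.

Rules may depend on the $r$-neighborhood and on the parameters of the class in any way, even discontinuously. The spaces $S_v$ and $Y$ may be infinite-dimensional.

An *execution* starts from arbitrary states $s_v(0)$. For $k\ge0$, put $y_{uv}(k)=G_{uv}(s_u(k))$. The values $y_{uv}(k)\in Y$ for $k<0$ are arbitrary and represent messages already in transit. At times $k$ in a set $K^v$, agent $v$ computes
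$$s_v(k+1)=F_v\Big(s_v(k),\big(y_{uv}(\tau^v_u(k))\big)_{u\in\mathcal N_v}\Big).$$
At other times its state is unchanged. We require only that each $K^v$ is infinite, that $\tau_u^v(k)\le k$, and that $\tau_u^v(k)\to\infty$. An execution is *in order* if every $\tau^v_u$ is nondecreasing. It is *synchronous* if all agents update at all times and $\tau^v_u(k)=k$.

Following [1], we measure progress in completed cycles of computation and communication. Let $k_0=0$. Let $k_{j+1}$ be the first time $k$ such that every agent $u$ has an update time $\ell\in[k_j,k)$ with
$$\tau^v_u(k')>\ell\quad\text{for all }v\in\mathcal N_u\text{ and }k'\ge k .$$
Set $\operatorname{ops}(k)=\max\{j:k_j\le k\}$. In a synchronous execution, $\operatorname{ops}(k)=k$.

**Definition 2.** For a block method and a problem $P$, let $E_N(P)$ be the supremum of
$$\max_i|\varphi_i(s_i(k))-\hat x_i|$$
over all executions and all $k$ with $\operatorname{ops}(k)\ge N$. The *asynchrony penalty* is $E_\infty(P)=\lim_{N\to\infty}E_N(P)$. The *optimal penalty* $E^*$ of a class is the infimum, over block methods, of $\sup_PE_\infty(P)$.

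Thus $E_\infty(P)$ is the smallest possible constant term in an error bound whose other terms vanish as ops grows. Those terms may decay arbitrarily slowly and may depend on $P$. Always outputting zero shows that $E^*\le1$.

### B. Counterexample for Every Block Method

For $\delta>0$, define $t>\max\{p,d\}-1$ and $q>0$ by
$$\frac{(t-p+1)(t-d+1)}{t}=\beta\delta,\qquad q^2=\frac{(p-1)(d-1)}{t}.\tag{1}$$
The first fraction increases from $0$ to $\infty$ for $t\ge\max\{p,d\}-1$. At $t=(p-1)(d-1)$ it equals $(p-2)(d-2)$. Hence
$$q<1\iff\beta\delta>(p-2)(d-2).$$

Let $\mathcal Q$ consist of the problems satisfying Assumptions 1 and 2(a) in which $A$ is a 0/1 matrix and $h_i(x)=\frac\beta2x^2+\eta_ix$ for some $\eta_i\in\mathbb R$.

**Theorem 1.** Every block method for $\mathcal Q$ satisfies the following, even if Definition 2 is restricted to in-order executions.

(a) If $\beta\delta<(p-2)(d-2)$, then $\sup_{P\in\mathcal Q}E_\infty(P)\ge1$.

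(b) If $\beta\delta=(p-2)(d-2)$, then $\sup_{P\in\mathcal Q}E_\infty(P)\ge\frac12$.

(c) If $\beta\delta>(p-2)(d-2)$ and $E_\infty$ vanishes on $\mathcal Q$, then there are $P\in\mathcal Q$ and $c_0>0$ with $E_N(P)\ge c_0q^N$ for all $N\ge1$.

*Proof:* The proof uses Section IV-B and is given in the appendix. ∎

**Remark 1.** For every $\delta>0$, the saddle operator of a problem in $\mathcal Q$ is strongly monotone with modulus $\min\{\beta,\delta\}$ and has Lipschitz constant at most $\max\{\beta,\delta\}+\sqrt{pd}$. So the projected Uzawa iteration, with one fixed step size, is a block method that solves all of $\mathcal Q$ synchronously. The obstruction comes from asynchrony.

**Remark 2.** Theorem 1 concerns worst-case bounds in the maximum norm, expressed in terms of ops. It does not apply to methods that rely on a coordinated start, knowledge of the network size, or unbounded counters, such as the dual iteration counts in [1].

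### C. Glossary of Notation

Let Assumption 2 hold with $\delta>0$, and set
$$\gamma=\frac{\delta}{t-d+1},\qquad\rho=\frac{\beta}{t-p+1},\qquad Y=[-B,B],\quad B=(1+\gamma+\rho)\Big(1+\frac{2d}\delta\Big).$$
The following notation treats the two kinds of agent together.

| Symbol | Primal agent $v=i$ | Dual agent $v=c$ |
|---|---|---|
| variable $z_v$ | $x_i$ | $\mu_c$ |
| local cost $f_v$ | $h_i$ on $[-1,1]$ | $\frac\delta2\mu^2+b_c\mu$ on $M$ |
| modulus $\sigma_v$ | $\beta$ | $\delta$ |
| degree bound $\nu_v$ | $p$ | $d$ |
| own parameter $\gamma_v$ | $\gamma$ | $\rho$ |
| neighbors' parameter $\gamma'_v$ | $\rho$ | $\gamma$ |
| coupling $J_{vu}$ | $J_{ic}=A_{ci}$ | $J_{ci}=-A_{ci}$ |

Equation (1) gives
$$\gamma_v\gamma_v'=1/t,\qquad\sigma_v=\gamma_v'(t-\nu_v+1).\tag{2}$$
With $f_v=+\infty$ outside its interval, the saddle point $\hat z=(\hat x,\hat\mu)$ satisfies
$$0\in\partial f_v(\hat z_v)+\sum_{u\in\mathcal N_v}J_{vu}\hat z_u .\tag{3}$$

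### D. Statement of Algorithm

Each primal agent forms a private value $\mu_c^i$ of each multiplier it needs. This value anticipates the multiplier's response to that agent's own decision. Dual agents treat primal variables in the same way. Below, $\Pi$ denotes projection, and incoming messages are whichever ones the agent currently holds.

**Algorithm 1.** Initialize $x_i\in[-1,1]$, $\mu_c\in M$, and all messages in $Y$ arbitrarily.

When primal agent $i$ updates, it computes, for all $c\in\mathcal N_i$,
$$x_i=\operatorname*{arg\,min}_{x\in[-1,1]}\Big\{h_i(x)+\sum_{c'\in\mathcal N_i}\big(A_{c'i}y_{c'i}x+\tfrac\rho2A_{c'i}^2x^2\big)\Big\},$$
$$\mu^i_c=y_{ci}+\rho A_{ci}x_i,\qquad y_{ic}=\Pi_Y\big[x_i+\gamma A_{ci}\mu_c^i\big].$$

When dual agent $c$ updates, it computes, for all $i\in\mathcal N_c$,
$$\mu_c=\Pi_M\bigg[\frac{\sum_{j\in\mathcal N_c}A_{cj}y_{jc}-b_c}{\delta+\gamma\sum_{j\in\mathcal N_c}A_{cj}^2}\bigg],$$
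$$x_i^c=y_{ic}-\gamma A_{ci}\mu_c,\qquad y_{ci}=\Pi_Y\big[\mu_c-\rho A_{ci}x_i^c\big].$$

This is a block method with $r=0$. An agent's state consists of its variable and its outgoing messages.

## IV. Convergence

We first show that Algorithm 1 contracts the messages. We then show that every block method admits nested invariant sets, which limits the influence of distant data. The thresholds follow from these two facts.

### A. Convergence of Algorithm 1

Both updates have the form
$$z_v=\operatorname*{arg\,min}_z\Big\{f_v(z)+\sum_u\big(J_{vu}y_{uv}z+\tfrac12\gamma_v'J_{vu}^2z^2\big)\Big\},\qquad
y_{vu}=\Pi_Y\Big[\Big(1+\frac{J_{vu}^2}t\Big)z_v+\gamma_vJ_{vu}y_{uv}\Big].\tag{4}$$
Define $\hat y_{vu}=\hat z_v+\gamma_vJ_{vu}\hat z_u$, which lies in $Y$ by Lemma 1. Since $J_{uv}=-J_{vu}$, we have $\hat y_{uv}+\gamma'_vJ_{vu}\hat z_v=\hat z_u$. By (3), the inputs $\hat y_{uv}$ therefore produce the outputs $\hat z_v$ and $\hat y_{vu}$ in (4).

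**Lemma 2.** Let Assumption 2 hold with $\beta\delta>(p-2)(d-2)$. If agent $v$ updates using messages with $|y_{uv}-\hat y_{uv}|\le e$ for all $u$, then
$$|z_v-\hat z_v|\le\frac{\nu_v}{\sigma_v}e,\qquad|y_{vu}-\hat y_{vu}|\le\gamma_v(\nu_v-1)e\quad\text{for all }u\in\mathcal N_v .$$

*Proof:* Write $\nu=\nu_v$. Number the neighbors so that the recipient of the message is neighbor 1. Add fictitious neighbors with zero coupling until there are $\nu$ of them. Put $\alpha_u=|J_{vu}|\in[0,1]$ and $\xi_u=J_{vu}(y_{uv}-\hat y_{uv})$, so that $|\xi_u|\le\alpha_ue$.

By (2), the function minimized in (4) is strongly convex with modulus $\gamma_v'W$, where
$$W=t-\nu+1+\sum_{u=1}^\nu\alpha_u^2 .$$
Its minimizer is a nonincreasing function of the linear coefficient, with Lipschitz constant $1/(\gamma_v'W)$. Thus
$$z_v-\hat z_v=-\theta\sum_u\xi_u\quad\text{for some }\theta\in\big[0,1/(\gamma_v'W)\big].$$
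The first claim follows because $\gamma_v'W\ge\sigma_v$.

Let $\lambda=(1+\alpha_1^2/t)\theta/\gamma_v$. Before projection, the error in the outgoing message is
$$\gamma_v\Big[(1-\lambda)\xi_1-\lambda\sum_{u\ge2}\xi_u\Big],$$
and (2) gives
$$0\le\lambda\le\frac{t+\alpha_1^2}{W}=1+\frac{\sum_{u\ge2}(1-\alpha_u^2)}{W}.$$
Projection does not increase the error. It therefore suffices to show that
$$\Gamma:=|1-\lambda|\alpha_1+\lambda\sum_{u\ge2}\alpha_u\le\nu-1 .$$

If $\lambda\le1$, then $\Gamma$ is a convex combination of two numbers that are at most $\nu-1$. If $\lambda>1$, put $\Sigma=\sum_{u=1}^\nu\alpha_u$. Then
$$\Gamma=\sum_{u\ge2}\alpha_u+(\lambda-1)\Sigma\le\sum_{u\ge2}\Big[\alpha_u+\frac\Sigma W(1-\alpha_u^2)\Big].$$
In case (a) of Assumption 2, $\alpha_u\in\{0,1\}$ and $W\ge\Sigma$, so each bracket is at most 1. In case (b),
$$t>(p-1)(d-1)\ge3(\nu-1)\ge2\nu-1 .$$
Hence $W\ge\sum_u(1+\alpha_u^2)\ge2\Sigma$, and each bracket is at most $\alpha_u+\frac12(1-\alpha_u^2)\le1$. ∎

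**Theorem 2.** Let Assumption 2 hold with $\beta\delta>(p-2)(d-2)$. There is a constant $K$, depending only on $\beta,\delta,p,d$, such that every execution of Algorithm 1 satisfies
$$\max\big\{\|x(k)-\hat x\|_\infty,\ \|\mu(k)-\hat\mu\|_\infty\big\}\le Kq^{\operatorname{ops}(k)} .$$

*Proof:* Let $\omega_v=\sqrt{\gamma_v(\nu_v-1)}$, so that $\omega_u\omega_v=q$ for neighbors. Define the weighted error of a message from $v$ as $|y_{vu}-\hat y_{vu}|/\omega_v$. It never exceeds $e_0=2B/\min_v\omega_v$. By Lemma 2, inputs with weighted errors at most $e$ produce messages with weighted errors at most $qe$.

We claim that all messages used at times $k\ge k_j$ have weighted error at most $q^je_0$. This is clear for $j=0$. A message used at a time $k\ge k_{j+1}$ was produced by an update at time $k_j$ or later, which gives the induction step.

If $\operatorname{ops}(k)=j\ge1$, each agent's last update before time $k$ occurred at time $k_{j-1}$ or later. The first estimate in Lemma 2 then gives the result. For $j=0$, use the diameters of $[-1,1]$ and $M$. ∎

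### B. A Converse to the Asynchronous Convergence Theorem

The asynchronous convergence theorem [4], [5] deduces convergence from a nested sequence of product sets. The next theorem recovers such sets from any convergence bound. The difficulty is that an agent always reads its own current state. Delays cannot reset its memory, so the agent has to be steered through its inputs.

**Theorem 3.** Fix a block method and a problem $P$. There are nonempty compact sets
$$S_v=C_v^0\supseteq C_v^1\supseteq C_v^2\supseteq\cdots$$
with the following properties. Put $Y^0_{uv}=Y$ and $Y^j_{uv}=G_{uv}(C_u^j)$ for $j\ge1$. Then, for all $j\ge1$:

(i) $F_v(s,y)\in C_v^j$ whenever $s\in C_v^j$ and $y\in\prod_{u\in\mathcal N_v}Y_{uv}^{j-1}$;

(ii) $|\varphi_i(s)-\hat x_i|\le E_j(P)$ for every primal agent $i$ and every $s\in C_i^j$.

This remains true if $E_j$ is defined using only in-order executions.

*Proof:* **Step 1: The sets.** Suppose level $j-1$ has been defined. Call a subset of $S_v$ *$j$-invariant* if it is mapped into itself by $F_v(\cdot,y)$ for every $y\in\prod_uY_{uv}^{j-1}$.

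The set $C_v^{j-1}$ is $j$-invariant. This is trivial for $j=1$, and for $j\ge2$ it follows from $Y^{j-1}_{uv}\subseteq Y^{j-2}_{uv}$. The intersection of a chain of nonempty compact $j$-invariant sets is again such a set. By Zorn's lemma, $C_v^{j-1}$ contains a minimal one, which we take as $C_v^j$. This gives (i).

**Step 2: Steering one agent.** Starting at any $s\in C_v^j$, consider the states reached by nonempty finite sequences of inputs from $\prod_uY_{uv}^{j-1}$. They form a $j$-invariant set, and by continuity so does their closure. By minimality, they are dense in $C_v^j$.

Define a *$j$-list* for $v$ to be a nonempty finite sequence of open subsets of $S_v$, each meeting $C_v^j$. By density, some finite input sequence takes a point of $C_v^j$ through the sets of a given $j$-list in order. Each visit follows a separate update, and the last update gives the last visit.

Continuity allows us to perturb this finite trajectory. Thus a $j$-list yields:

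- an integer $L_v^j\ge1$;
- an open set $W_v^j\subseteq S_v$ meeting $C_v^j$;
- open sets $B^j_{uv,l}\subseteq Y$ meeting $Y_{uv}^{j-1}$, for $u\in\mathcal N_v$ and $1\le l\le L_v^j$.

If $v$ starts anywhere in $W_v^j$ and its $l$-th update uses any messages in the sets $B^j_{uv,l}$, then it visits the sets of the list in order and ends in the last one.

**Step 3: Choosing the lists.** Fix $N\ge1$, a primal agent $i$, a state $s\in C_i^N$, and an open set $U\ni s$. Give $i$ the $N$-list $(U)$, and give every other agent $v$ the $N$-list $(S_v)$.

We now work backward. Given $j$-lists for all agents, with $j\ge2$, apply Step 2 to each. To form the $(j-1)$-list of agent $u$, take each neighbor $v$ in turn and append
$$G_{uv}^{-1}\big(B^j_{uv,1}\big),\ \dots,\ G_{uv}^{-1}\big(B^j_{uv,L_v^j}\big).$$
Then append $W_u^j$. All of these sets are open. They meet $C_u^{j-1}$ because $Y^{j-1}_{uv}=G_{uv}(C_u^{j-1})$ and $C_u^j\subseteq C_u^{j-1}$. Finally, apply Step 2 to the 1-lists.

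**Step 4: The execution.** Let $T_0=0$ and $T_j=T_{j-1}+\max_vL_v^j$. Stage $j$ is the interval $[T_{j-1},T_j)$, and agent $v$ updates at its first $L_v^j$ times.

Start each $v$ in $W_v^1$. On the link from $u$ to $v$, let the messages initially in transit lie in $B^1_{uv,1},\dots,B^1_{uv,L_v^1}$, in that order. Agent $v$ uses them in stage 1.

In stage $j\ge2$, the $l$-th update of $v$ uses the message that $u$ produced in stage $j-1$ when it visited $G_{uv}^{-1}(B^j_{uv,l})$. By induction, every agent begins stage $j$ in $W_v^j$ and completes its $j$-list during that stage, so all the required messages exist. Hold each $\tau_u^v$ constant between updates, and continue synchronously from time $T_N$.

This execution is in order. For $1\le j\le N$, every agent updates at time $T_{j-1}$, and $\tau_u^v(k)>T_{j-1}$ for all $k\ge T_j$. Induction gives $k_j\le T_j$, and hence $\operatorname{ops}(T_N)\ge N$.

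At time $T_N$, agent $i$ is in $U$. So every neighborhood of $s$ contains a state whose output is within $E_N(P)$ of $\hat x_i$. Continuity of $\varphi_i$ gives (ii). ∎

The *unfolding* of a network from an agent $o$ is the tree of non-backtracking walks starting at $o$. Write $\pi(w)$ for the endpoint of the walk $w$. The vertex $w$ carries the local data and neighbor numbering of $\pi(w)$.

**Lemma 3.** Fix a block method with radius $r$, two problems $P,P'$ in its class, and $N\ge1$. Suppose the network of $P$ has girth greater than $2r+1$. Let $o$ and $o'$ be primal agents of $P$ and $P'$. If the $(N+r-1)$-neighborhood of $o'$ is isomorphic to that of the root in the unfolding of $P$ from $o$, then
$$|\hat x_{o'}(P')-\hat x_o(P)|\le E_N(P)+E_\infty(P').$$

*Proof:* An agent $w$ of $P'$ at distance $j<N$ from $o'$ has the same $r$-neighborhood as $\pi(w)$, and hence the same rule. Start it in the set $C^{N-j}_{\pi(w)}$ that Theorem 3 provides for $P$. Start the remaining agents arbitrarily, and run $P'$ synchronously.

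We show by induction on time that each such $w$ stays in its set. If $j<N-1$, every neighbor $u$ of $w$ has its state in $C_{\pi(u)}^{N-j-1}$, so its message lies in $Y^{N-j-1}_{\pi(u)\pi(w)}$. If $j=N-1$, the same inclusion holds because $Y^0_{\pi(u)\pi(w)}=Y$. Theorem 3(i) gives the induction step.

By Theorem 3(ii), the output of $o'$ is always within $E_N(P)$ of $\hat x_o(P)$. Its limiting distance from $\hat x_{o'}(P')$ is at most $E_\infty(P')$. ∎

### C. The Thresholds

**Theorem 4.** For the class defined by Assumptions 1 and 2,
$$E^*=\begin{cases}0,&\beta\delta>(p-2)(d-2),\\[2pt]1,&\beta\delta<(p-2)(d-2),\end{cases}$$
and $E^*\ge\frac12$ at equality. A block method without an asynchrony penalty therefore exists if and only if $\beta\delta>(p-2)(d-2)$. In that case, the best worst-case linear rate per cycle is exactly the number $q$ in (1).

*Proof:* The class contains $\mathcal Q$. Combine Theorems 1 and 2 with the bound $E^*\le1$. ∎

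We next treat nonlinear constraints and nonseparable objectives. The positive half of the following theorem is the classical weighted maximum norm argument [5]. The negative half shows that, given only the parameters in Assumption 3, no block method improves on that threshold.

**Theorem 5.** For the class defined by Assumptions 1 and 3, $E^*=0$ if $\beta\delta>\kappa_p\kappa_d$, and $E^*=1$ if $\beta\delta<\kappa_p\kappa_d$.

*Proof:* Suppose $\beta\delta>\kappa_p\kappa_d$. Let agents send their variables, project received values onto $[-1,1]$ or $M$ as appropriate, and update by
$$x_i\leftarrow\Pi_{[-1,1]}\big[x_i-\theta_i\partial_{x_i}L_\delta(x,\mu)\big],\qquad\mu_c\leftarrow\Pi_M\big[g_c(x)/\delta\big].$$
Here $\theta_i=1/\max_{X\times M^m}H_{ii}$ is determined by local data. This is a block method with fixed point $(\hat x,\hat\mu)$.

Choose $\omega$ with $\kappa_d/\delta<\omega<\beta/\kappa_p$. Suppose an update uses primal values with errors at most $e$ and dual values with errors at most $\omega e$. The gradient in $x$ of $x_i-\theta_i\partial_{x_i}L_\delta$ has $\ell_1$ norm at most $1-\theta_i\beta$. Changing first $x$ to $\hat x$ and then $\mu$ to $\hat\mu$ bounds the new primal error by
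$$\big(1-\theta_i(\beta-\kappa_p\omega)\big)e .$$
The new dual error is at most $(\kappa_d/\delta)e$. Both updates therefore contract the weighted error. The induction in Theorem 2, applied to states as well as messages, gives $E_\infty=0$.

Now suppose $\beta\delta<\kappa_p\kappa_d$. For small $\epsilon>0$, the integers $p=\lfloor\kappa_p/\epsilon\rfloor$ and $d=\lfloor\kappa_d/\epsilon\rfloor$ are at least 3 and satisfy $\beta\delta/\epsilon^2<(p-2)(d-2)$. Take the class $\mathcal Q$ with regularization $\delta/\epsilon^2$. Multiply its constraints by $\epsilon$ and use regularization $\delta$. This rescales $\mu$, leaves $\hat x$ unchanged, and produces problems satisfying Assumptions 1 and 3. A block method for these problems is a block method for $\mathcal Q$, so Theorem 1(a) applies. ∎

## V. Numerical Example

The numbers in this section are calculated directly from the formulas above. Take $p=d=3$ and $\beta=3$, with a 0/1 matrix whose network is regular and has no four-cycles. The threshold is $\delta=1/3$.

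The Uzawa condition in Theorem 5 requires $\delta>3$. One could instead eliminate $\mu$ or $x$. For quadratic objectives, active constraints, and inactive box bounds, this gives the Hessians
$$\beta I+A^TA/\delta\qquad\text{and}\qquad\delta I+AA^T/\beta .$$
Strict diagonal dominance of either one, even after scaling, requires $\delta>1$.

Let $\delta=3/5$, which violates all of these conditions. Then $t=5$, $\gamma=1/5$, and $\rho=1$. For $h_i(x)=\frac32x^2+\eta_ix$, when no projection is active, Algorithm 1 reduces to
$$y_{ic}=-\frac15\Big(\eta_i+\sum_{c'\in\mathcal N_i\setminus\{c\}}y_{c'i}\Big),\qquad y_{ci}=\sum_{j\in\mathcal N_c\setminus\{i\}}y_{jc}-b_c .$$
The gains are $2/5$ and $2$, so $q^2=4/5$. Lemma 2 shows that projections and nonsmooth objectives cannot increase them.

The appendix constructs a perturbation of a tree problem that moves the solution at the root by 1. Its primal magnitudes $a_\ell$ at depth $\ell$ are as follows.

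| $\delta$ | $a_2$ | $a_4$ | $a_6$ |
|---|---|---|---|
| $0$ | 0.500 | 0.250 | 0.125 |
| $1/3$ | 0.667 | 0.583 | 0.563 |
| $3/5$ | 0.800 | 0.910 | 1.120 |

Above the threshold, the perturbation eventually leaves $X$. At or below the threshold it stays in $X$, so data at any distance can move the solution at the root by a fixed amount.

## VI. Conclusion

For the sparse class, all four forms of asynchrony can be tolerated by a block method without a penalty exactly when $\beta\delta>(p-2)(d-2)$. Above this threshold, agreement on the dual variables is unnecessary and Algorithm 1 has the optimal rate. Below it, no choice of local update laws improves on the trivial guarantee. The equality case of Theorem 5 remains open, as do the thresholds for vector-valued blocks and for real coefficients when $\min\{p,d\}\le3$.

## Appendix

*Proof of Theorem 1:* Fix a block method for $\mathcal Q$ with radius $r$. We use the fact that, for all $p,d\ge2$, there are finite bipartite graphs of arbitrarily large girth with all degrees $p$ on one side and $d$ on the other [21].

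**Step 1: A solution of the homogeneous equations.** Define positive numbers by $a_0=1$, $a_1=\beta/p$, and, for $j\ge1$,
$$(d-1)a_{2j}=a_{2j-2}+\delta a_{2j-1},\qquad(p-1)a_{2j+1}=a_{2j-1}+\beta a_{2j}.\tag{5}$$
Put $\zeta_\ell=(-1)^{\lceil\ell/2\rceil}a_\ell$. Then $\beta\zeta_0+p\zeta_1=0$, and, for $j\ge1$,
$$\zeta_{2j-2}+(d-1)\zeta_{2j}-\delta\zeta_{2j-1}=0,\qquad\beta\zeta_{2j}+\zeta_{2j-1}+(p-1)\zeta_{2j+1}=0 .$$
On the infinite $(p,d)$-biregular tree with a primal root, assign $\zeta_\ell$ to every vertex at depth $\ell$. These identities say that this assignment solves
$$\beta x+A^T\mu=0,\qquad Ax-\delta\mu=0.\tag{6}$$

**Step 2: Pairs of problems.** Call $z=(x,\mu)$ *admissible* if $\|x\|_\infty\le1$ and $\mu\ge0$. For a 0/1 matrix $A$ and an admissible $z$, let $Q(A,z)$ be the quadratic problem with
$$\eta=-\beta x-A^T\mu,\qquad b=Ax-\delta\mu .$$
Both partial gradients of $L_\delta$ vanish at $z$, so $z$ is a saddle point. If every row of $A$ has $d$ ones and every $b_c>-d$, then $(-1,\dots,-1)$ is a Slater point.

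Let $A$ be the matrix of a connected $(p,d)$-biregular graph of girth greater than $2r+1$, and let $o$ be a primal vertex. Let $z$ be admissible, with all $b_c>-d$, and put $P=Q(A,z)\in\mathcal Q$.

For even $R\ge2$, let $A_R$ be the matrix of the unfolding from $o$, truncated at depth $R$. Its leaves are primal, so each of its rows has $d$ ones. For $\lambda>0$, define a point on this tree by
$$z'_w=z_{\pi(w)}+\lambda\zeta_{\operatorname{depth}(w)} .$$
Suppose $z'$ is admissible, and put $P_R=Q(A_R,z')$. By (6), every agent $w$ at depth less than $R$ has the same local data as $\pi(w)$. This includes every dual agent, so $P_R\in\mathcal Q$. The solutions at the root and at $o$ differ by $\lambda$. Lemma 3 gives
$$E_N(P)+E_\infty(P_R)\ge\lambda\qquad\text{for }1\le N\le R-r.\tag{7}$$
Only in-order executions were used to derive this inequality.

**Step 3: Part (b).** For now assume only that $\beta\delta\le(p-2)(d-2)$. Put $\bar\mu=\beta/(p-2)$, so that $\delta\bar\mu\le d-2$. Induction in (5) gives
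$$a_{2j}\le1,\qquad a_{2j+1}\le\bar\mu\qquad(j\ge0),\tag{8}$$
because $(1+\delta\bar\mu)/(d-1)\le1$ and $(\bar\mu+\beta)/(p-1)=\bar\mu$.

Let $\bar z$ have all primal entries $0$ and all dual entries $\bar\mu$. Take $z=\bar z$ and $\lambda=1$. Then $b_c=-\delta\bar\mu>-d$, and $z'$ is admissible for every $R$ by (8). Write $\mathcal E=\sup_{\mathcal Q}E_\infty$. By (7), $E_N(P)+\mathcal E\ge1$ for every $N$. Letting $N\to\infty$ gives $2\mathcal E\ge1$.

**Step 4: Part (a).** Now let $\beta\delta<(p-2)(d-2)$. Let $a_{\rm e}$ and $a_{\rm o}$ be the upper limits of the even and odd terms of $(a_\ell)$. They are finite by (8), and (5) gives
$$(d-2)a_{\rm e}\le\delta a_{\rm o},\qquad(p-2)a_{\rm o}\le\beta a_{\rm e}.$$
Both are therefore zero.

Fix $\epsilon\in(0,1)$. Choose an even $R_0$ such that $2a_\ell\le\epsilon\min\{1,\bar\mu\}$ for all $\ell>R_0$. Choose the graph to have girth greater than $2\max\{r,R_0+1\}+1$, and define
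$$z_v=\begin{cases}\bar z_v-(1-\epsilon)\zeta_{\operatorname{dist}(o,v)},&\operatorname{dist}(o,v)\le R_0,\\ \bar z_v,&\text{otherwise.}\end{cases}$$
By (8), its primal entries have absolute value at most $1-\epsilon$, and its dual entries are at least $\epsilon\bar\mu$.

By (6), $b_c=-\delta\bar\mu$ unless $c$ is at distance $R_0+1$ from $o$. Such a vertex has exactly one neighbor within distance $R_0$ of $o$, so $b_c\ge-1-\delta\bar\mu>-d$. Thus $P\in\mathcal Q$.

Take $\lambda=2(1-\epsilon)$. At depths at most $R_0$, we have $z'=\bar z+(1-\epsilon)\zeta$, whose entries are admissible by (8). At greater depths, $z'_w$ differs from $z_{\pi(w)}$ by at most $\epsilon\min\{1,\bar\mu\}$. Hence $z'$ is admissible for every $R$. As in Step 3, (7) gives $2\mathcal E\ge2(1-\epsilon)$. Now let $\epsilon\to0$.

**Step 5: Part (c).** Define $\tilde a_0=1$ and
$$\tilde a_{2j+1}=\frac{t-p+1}{\delta(p-1)}\,\tilde a_{2j},\qquad\tilde a_{2j+2}=\frac{t-d+1}{\beta(d-1)}\,\tilde a_{2j+1}.$$
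By (1), this sequence satisfies both recurrences in (5), and $\tilde a_{\ell+2}=q^{-2}\tilde a_\ell$. Also
$$\frac{t-p+1}{\delta}=\frac{\beta t}{t-d+1}\ge\beta,$$
so $\tilde a_1\ge a_1$. The coefficients in (5) are nonnegative, and therefore $a_\ell\le\tilde a_\ell\le Cq^{-\ell}$ for some constant $C$.

Let $z$ have primal entries $0$ and dual entries $1/\delta$, so that $b_c=-1>-d$. This fixes $P$. Given $N$, choose an even $R\in\{N+r,N+r+1\}$, and put
$$\lambda=C^{-1}\min\{1,1/\delta\}\,q^R .$$
Since $q<1$, the point $z'$ is admissible. By hypothesis $E_\infty(P_R)=0$, so (7) yields
$$E_N(P)\ge C^{-1}\min\{1,1/\delta\}\,q^{r+1}\,q^N .\qquad∎$$

## References

[1] K. R. Hendrickson and M. T. Hale, "Towards totally asynchronous primal-dual convex optimization in blocks," arXiv:2004.05142, 2020.

[2] K. R. Hendrickson and M. T. Hale, "Totally asynchronous primal-dual convex optimization in blocks," arXiv:2107.10338, 2021.

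[3] M. T. Hale, A. Nedić, and M. Egerstedt, "Asynchronous multi-agent primal-dual optimization," arXiv:1606.01993, 2016.

[4] D. P. Bertsekas, "Distributed asynchronous computation of fixed points," *Mathematical Programming*, vol. 27, 1983.

[5] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[6] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra and its Applications*, vol. 2, 1969.

[7] E. Pond, Y. Zhao, and M. Hale, "A distributed asynchronous generalized momentum algorithm without delay bounds," arXiv:2508.08218, 2025.

[8] C. C. Moallemi and B. Van Roy, "Convergence of the min-sum algorithm for convex optimization," arXiv:0705.4253, 2007.

[9] X. Wu, C. Liu, S. Magnússon, and M. Johansson, "Asynchronous distributed optimization with delay-free parameters," arXiv:2312.06508, 2023.

[10] P. Latafat and P. Patrinos, "Primal-dual algorithms for multi-agent structured optimization over message-passing architectures with bounded communication delays," arXiv:1809.07199, 2018.

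[11] R. Hannah and W. Yin, "On unbounded delays in asynchronous parallel fixed-point algorithms," arXiv:1609.04746, 2016.

[12] B. Awerbuch, "Complexity of network synchronization," *Journal of the ACM*, vol. 32, 1985.

[13] G. Zhang and R. Heusdens, "Distributed optimization using the primal-dual method of multipliers," arXiv:1702.00841, 2017.

[14] G. Zhang, W. B. Kleijn, and R. Heusdens, "On relationship between primal-dual method of multipliers and Kalman filter," arXiv:1708.06881, 2017.

[15] A. Üresin and M. Dubois, "Parallel asynchronous algorithms for discrete data," *Journal of the ACM*, vol. 37, 1990.

[16] M. G. Gouda and N. J. Multari, "Stabilizing communication protocols," *IEEE Transactions on Computers*, vol. 40, 1991.

[17] S. Dolev, A. Israeli, and S. Moran, "Resource bounds for self-stabilizing message-driven protocols," *SIAM Journal on Computing*, vol. 26, 1997.

[18] D. Angluin, "Local and global properties in networks of processors," *Proc. STOC*, 1980.

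[19] N. Ruozzi and S. Tatikonda, "Message-passing algorithms for quadratic minimization," arXiv:1212.0171, 2012.

[20] C. Lenzen, J. Suomela, and R. Wattenhofer, "Local algorithms: self-stabilization on speed," *Proc. SSS*, 2009.

[21] Z. Füredi, F. Lazebnik, Á. Seress, V. A. Ustimenko, and A. J. Woldar, "Graphs of prescribed girth and bi-degree," *Journal of Combinatorial Theory, Series B*, vol. 64, 1995.
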